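# Convex Interior Mapping Theorems with One-Sided Bounds or Pointwise Surjectivity in Place of Upper Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex interior mapping theorem of Jeyakumar and Luc for a continuous map $f:\mathbb R^n\to\mathbb R^m$ requires an approximate Jacobian map that is upper semicontinuous at the reference point. We keep their surjectivity condition at that point and replace semicontinuity by a sufficiently rich family of one-sided Lipschitz bounds, which their hypotheses always provide. For maps Gâteaux differentiable at the point, with $n\ge m\ge2$, we determine exactly which families of bounds suffice. We also impose the surjectivity condition at all nearby points, without any bounds or uniformity. On a convex polyhedron of dimension $d\ge m$, this guarantees the conclusion exactly when $m=1$, or $d=m$, or $d=m+1$ and the point is on the relative boundary. In particular, a continuous self-map of $\mathbb R^m$ with an invertible Gâteaux derivative at every point is open. The one-sided bounds also yield a Lagrange multiplier rule.

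## 1. Introduction

An interior mapping theorem deduces, from the surjectivity of a derivative of $f$ at $a$, that $f(x)=y$ is solvable for every $y$ near $f(a)$. In optimization the solution must also lie in a given convex set $C$. Pourciau [14] proved such a theorem for locally Lipschitz maps. Jeyakumar and Luc [11, Theorem 3.3] extended it to continuous maps $f:\mathbb R^n\to\mathbb R^m$ with a possibly unbounded approximate Jacobian map $\partial f$. Put
$$J(x):=\overline{\operatorname{co}}\,\partial f(x)\ \cup\ \operatorname{co}\big[(\partial f(x))_\infty\setminus\{0\}\big].\tag{1.1}$$
Their theorem gives $f(a)\in\operatorname{int}f(C)$ when $\partial f$ is upper semicontinuous at $a\in\overline C$ and every matrix in $J(a)$ is surjective on $C$ at $a$. Stability results under related semicontinuity assumptions are in [12, 13].

Two ways of avoiding semicontinuity are well known. The first uses an approximation at $a$ that is uniform in the direction, together with a fixed point theorem, as in Halkin [7]. This uniformity is automatic for locally Lipschitz maps; see [8, 16] for multiplier rules in that setting. For continuous maps it is not automatic. Even everywhere Gâteaux differentiability provides it only outside an exceptional set (Zajíček [17]), and that set may contain $a$. The second way assumes a uniform rate of surjectivity on a neighborhood, as in Ekeland [5] and, under a chain rule condition, in Jaramillo, Lajara and Madiedo [9].

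This paper gives two theorems that assume neither kind of uniformity.

Theorem 3.4 holds in all dimensions and contains the theorem of [11]. It uses an approximate Jacobian at $a$ only. Near $a$ it asks for bounds $\langle v,f(x+su)-f(x)\rangle\ge-Ls$ for sufficiently many pairs $(u,v)$: for each hyperplane, the vectors $v$ that admit such a bound in some transversal direction $u$ must be dense in $\mathbb R^m$. If $f$ has a directional derivative at $a$ that is continuous in the direction, they need only span $\mathbb R^m$. For Gâteaux derivatives and $n\ge m\ge2$, spanning is necessary and sufficient for a prescribed family of bounds to guarantee the conclusion (Corollary 3.9). For general approximate Jacobians we do not obtain a characterization, but we show that omitting an arbitrarily narrow double cone of vectors $v$ can destroy the conclusion.

Theorem 4.3 assumes no bounds. It imposes surjectivity on $J(x)$ for each $x$ near $a$, and determines all convex polyhedra, and points in them, for which this is enough. It implies that a continuous map $\mathbb R^m\to\mathbb R^m$ with an everywhere invertible Gâteaux derivative is open. For Fréchet derivatives even local invertibility is known [15], but Gâteaux derivatives do not obey the chain rule or the usual formula for the inverse [6]. We know of no earlier proof of openness in this generality.

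Section 2 contains the facts on approximate Jacobians that we need. Sections 3 and 4 prove the two theorems and examine their sharpness. Section 5 derives the multiplier rule.

## 2. Approximate Jacobians

Throughout, $f:\mathbb R^n\to\mathbb R^m$ is continuous, $B_n(x,r)$ is a closed Euclidean ball, matrices carry the operator norm, and $\operatorname{ri}$ denotes relative interior. We write
$$D_tf(x,u):=\frac{f(x+tu)-f(x)}t .$$

A nonempty closed set $\partial f(x)$ of $m\times n$ matrices is an *approximate Jacobian* of $f$ at $x$ if
$$\liminf_{t\downarrow0}\langle v,D_tf(x,u)\rangle\ \ge\ \inf_{M\in\partial f(x)}\langle v,Mu\rangle\qquad(u\in\mathbb R^n,\ v\in\mathbb R^m).\tag{2.1}$$
This is the definition in [10] with $v$ replaced by $-v$. A Gâteaux derivative gives a singleton approximate Jacobian. A choice of $\partial f(x)$ at every point is an *approximate Jacobian map*. For such a map the mean value theorem [10] states that
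$$f(x')-f(x)\in\overline{\operatorname{co}}\big(\partial f([x,x'])(x'-x)\big).\tag{2.2}$$

The *recession cone* $A_\infty$ of a set $A$ consists of all limits of sequences $t_ka_k$ with $t_k\downarrow0$ and $a_k\in A$. For a nonempty convex set $C$ and $a\in\overline C$, a matrix $M$ is *surjective on $C$ at $a$* if $Ma\in\operatorname{int}M(C)$. By separation, this means that for every $v\ne0$ there is $u\in C-a$ with $\langle v,Mu\rangle>0$.

We replace the set $J(x)$ of (1.1) by a compact convex set. Define
$$Q(x):=\operatorname{co}\operatorname{cl}\Big\{\frac M{1+\|M\|}:M\in\partial f(x)\Big\},$$
$$\mu_x(u,v):=\min_{N\in Q(x)}\langle v,Nu\rangle,\qquad P(x):=\{(u,v):\mu_x(u,v)>0\}.$$
The function $\mu_x$ is continuous, and it is concave and positively homogeneous in each variable. Hence $P(x)$ is open, and convex in $u$ for fixed $v$. It is also invariant under $(u,v)\mapsto(-u,-v)$. By (2.1),
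$$\liminf_{t\downarrow0}\langle v,D_tf(x,u)\rangle\ge\inf_{M\in\partial f(x)}\langle v,Mu\rangle\ge\mu_x(u,v)>0\quad\text{for }(u,v)\in P(x).\tag{2.3}$$

**Lemma 2.1.** *(a) Every element of $Q(x)$ is a positive multiple of an element of $J(x)$.*

*(b) Let $D\subseteq\mathbb R^n$ be convex and $v\in\mathbb R^m$. If for each $M\in J(x)$ there is $u\in D$ with $\langle v,Mu\rangle>0$, then $(u,v)\in P(x)$ for some $u\in\operatorname{ri}D$.*

*Proof.* (a) A limit of matrices $M_k/(1+\|M_k\|)$ with $M_k\in\partial f(x)$ either has the same form or is a recession direction of norm one. A convex combination of limits of the second kind belongs to $J(x)$. Any other convex combination is a positive multiple of $M+R_1+\dots+R_k$, where $M\in\operatorname{co}\partial f(x)$ and $R_j\in(\partial f(x))_\infty$. This sum lies in $\overline{\operatorname{co}}\,\partial f(x)$, since a closed convex set is stable under addition of its recession directions.

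(b) By (a), the open sets $\{N:\langle v,Nu\rangle>0\}$, $u\in D$, cover $Q(x)$. Take a finite subcover, given by $u_1,\dots,u_k$. The minimax theorem on $Q(x)\times\operatorname{co}\{u_1,\dots,u_k\}$ yields $u\in D$ with $\mu_x(u,v)>0$. By continuity we may move $u$ into $\operatorname{ri}D$. □

We also need a standard consequence of Baire's theorem.

**Lemma 2.2.** *Let $W$ be open in a Euclidean space, and let $g_t:W\to\mathbb R$, $t>0$, be continuous functions with $\liminf_{t\downarrow0}g_t(w)>0$ for all $w\in W$. Then there is a dense open set $G\subseteq W$ each point of which has a neighborhood on which, for some integer $k\ge1$, we have $g_t\ge1/k$ for all $t\le1/k$.*

*Proof.* The relatively closed sets $\{w\in W:g_t(w)\ge1/k\text{ for all }t\le1/k\}$ cover $W$. Let $G$ be the union of their interiors. □

## 3. A Convex Interior Mapping Theorem under One-Sided Bounds

Fix $a\in\mathbb R^n$ and an approximate Jacobian $\partial f(a)$. We call $(u,v)\in\mathbb R^n\times\mathbb R^m$ a *lower pair* of $f$ at $a$ if there are $L,\delta>0$ such that
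$$\langle v,f(x+su)-f(x)\rangle\ge-Ls\qquad(\|x-a\|<\delta,\ 0<s<\delta).\tag{3.1}$$
Both constants may depend on the pair. By (2.2), it suffices that $\langle v,Mu\rangle$ be bounded below as $M$ ranges over the values of an approximate Jacobian map near $a$.

For $\xi\in\mathbb R^n\setminus\{0\}$ let
$$V(\xi):=\{v\in\mathbb R^m:(u,v)\text{ is a lower pair for some }u\text{ with }\langle\xi,u\rangle\ne0\}.$$
If $(u,v)$ is a lower pair, so is $(-u,-v)$. Thus $V(\xi)$ is closed under multiplication by real numbers. We shall assume one of the following conditions.

**(A)** For every $\xi\ne0$, the set $V(\xi)$ is dense in $\mathbb R^m$.

**(B)** For every $\xi\ne0$, the set $V(\xi)$ spans $\mathbb R^m$. Moreover, $f'(a;u):=\lim_{t\downarrow0}D_tf(a,u)$ exists in $\mathbb R^m$ for all $u$ and is continuous in $u$.

The key step turns estimates along individual rays into locally uniform ones. Related differentiability results for real functions that are monotone with respect to a solid cone appear in [3, 4]. Here no scalarization of $f$ needs to be controlled on an open set of directions.

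**Lemma 3.1.** *Let $W\subseteq\mathbb R^n$ be open and $\ell:W\to\mathbb R^m$ continuous. Let $O\subseteq\mathbb R^m$ be such that, for every $\xi\ne0$, each element of $O$ is a finite sum of elements of $O\cap V(\xi)$. If*
$$\liminf_{t\downarrow0}\langle v,D_tf(a,w)-\ell(w)\rangle\ge0\qquad(w\in W,\ v\in O),$$
*then*
$$\varphi(w,v):=\liminf_{t\downarrow0,\ w'\to w}\langle v,D_tf(a,w')-\ell(w')\rangle\ge0\qquad(w\in W,\ v\in O).$$

*Proof.* The extended-real function $\varphi(\cdot,v)$ is lower semicontinuous. Also $\varphi(w,\sum v_i)\ge\sum\varphi(w,v_i)$ whenever no term on the right is $-\infty$.

Let $(u,v)$ be a lower pair with constant $L$, let $s>0$, and let $w,w-su\in W$. Apply (3.1) at $x=a+t(w'-su)$ with step $ts$, divide by $t$, and take lower limits. This gives
$$\varphi(w,v)\ge\varphi(w-su,v)-Ls-\|v\|\,\|\ell(w)-\ell(w-su)\|.\tag{3.2}$$

We claim that for every affine subspace $E\subseteq\mathbb R^n$, every $v\in O$ and every $\epsilon>0$, the relatively open set
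$$G(E,v,\epsilon):=\{w\in E\cap W:\varphi(w,v)>-\epsilon\}$$
is dense in $E\cap W$. The lemma follows by taking $E$ to be a point.

We use descending induction on $\dim E$. For $E=\mathbb R^n$, apply Lemma 2.2 to $g_t(w)=\langle v,D_tf(a,w)-\ell(w)\rangle+\epsilon$.

Now let $E\ne\mathbb R^n$, and assume the claim in dimension $\dim E+1$. Choose $\xi\ne0$ orthogonal to the direction space of $E$. Write $v=v_1+\dots+v_k$, where $v_i\in O$, the $(u_i,v_i)$ are lower pairs, and $\langle\xi,u_i\rangle\ne0$. Each map $(w,s)\mapsto w-su_i$ is then a homeomorphism of $E\times\mathbb R$ onto the affine subspace $E_i:=E+\mathbb Ru_i$.

Fix $w_0\in E\cap W$. Choose an open neighborhood $\Omega$ of $(w_0,0)$ in $E\times\mathbb R$ on which $w$ and all $w-su_i$ lie in $W$. By the induction hypothesis, each of the $k$ conditions
$$w-su_i\in G\big(E_i,v_i,\epsilon/(2k)\big)$$
defines a dense open subset of $\Omega$. They therefore hold simultaneously at points $(w,s)$ with $s>0$ arbitrarily close to $(w_0,0)$. When such a point is close enough, (3.2) and the continuity of $\ell$ give $\varphi(w,v_i)>-\epsilon/k$ for all $i$. Hence $\varphi(w,v)>-\epsilon$, which proves the claim. □

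**Lemma 3.2.** *Assume (A) or (B), and let $(u_0,v_0)\in P(a)$. There is $\delta>0$ such that $\langle v,D_tf(a,u)\rangle\ge\delta$ whenever $0<t<\delta$, $\|u-u_0\|<\delta$ and $\|v-v_0\|<\delta$.*

*Proof.* We first find $W$, $O$ and $\ell$ as in Lemma 3.1 such that $u_0\in W$, $v_0\in\operatorname{int}O$ and $\langle v_0,\ell(u_0)\rangle>0$.

Under (B), take $W=\mathbb R^n$, $O=\mathbb R^m$ and $\ell=f'(a;\cdot)$, and use (2.3).

Under (A), choose $b$ with $0<\langle v_0,b\rangle<\mu_a(u_0,v_0)$, and let $\ell\equiv b$. The inequalities $0<\langle v,b\rangle<\mu_a(u,v)$ hold for $u$ in an open ball $W$ about $u_0$ and $v$ in an open ball about $v_0$. They remain true for $v$ in the open convex cone $O$ of positive multiples of points of the latter ball. By (2.3), the required estimate along rays holds. By density, each $v\in O$ lies in the interior of a simplex with vertices in $O\cap V(\xi)$. Thus $v$ is a finite sum of elements of $O\cap V(\xi)$.

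In either case, choose a simplex containing $v_0$ in its interior whose vertices $v_j\in O$ satisfy $\langle v_j,\ell(u_0)\rangle>0$. By Lemma 3.1, the finitely many numbers $\langle v_j,D_tf(a,u)\rangle$ have a common positive lower bound for small $t$ and $u$ near $u_0$. Taking convex combinations completes the proof. □

Once this uniformity is available, we can use a classical fixed point argument (compare [7]). We include a cone for use in Section 5.

**Lemma 3.3.** *Assume (A) or (B). Let $C$ be convex with $a\in\overline C$, and let $\Lambda\ne\{0\}$ be a closed convex cone in $\mathbb R^m$. Suppose that for all $v\in\Lambda\setminus\{0\}$ and $M\in J(a)$ there is $u\in C-a$ with $\langle v,Mu\rangle>0$. Then there is $\kappa>0$ such that, for all small $r>0$ and all $y\in B_m(f(a),\kappa r)$, some $x\in C\cap B_n(a,r)$ satisfies*
$$\langle v,f(x)-y\rangle\ge0\quad\text{for all }v\in\Lambda.$$

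*Proof.* Let $S$ be the set of unit vectors of $\Lambda$, and let $K=\Lambda\cap B_m(0,1)$. By Lemma 2.1(b), the open sets $\{v:(u,v)\in P(a)\}$, $u\in\operatorname{ri}C-a$, cover $S$. A finite subcover and a partition of unity give a polytope $D\subseteq\operatorname{ri}C-a$ and a continuous map $u:S\to D$ with $(u(v),v)\in P(a)$. By Lemma 3.2 and compactness, there is $\delta\in(0,1)$ with
$$\langle v,f(a+tu(v))-f(a)\rangle\ge\delta t\qquad(v\in S,\ 0<t<\delta).$$
Fix $u_*\in D$, and extend $u$ continuously to $K$ by $u(\lambda v)=\lambda u(v)+(1-\lambda)u_*$ for $v\in S$ and $0\le\lambda\le1$.

Let $0<t<\delta$ and $\|y-f(a)\|<\delta t$. The map $\Phi(v)=f(a+tu(v))-y$ satisfies $\langle v,\Phi(v)\rangle>0$ on $S$. Apply Brouwer's theorem to the map sending $v\in K$ to the projection of $v-\Phi(v)$ onto $K$. Its fixed point $\bar v$ satisfies
$$\langle v-\bar v,\Phi(\bar v)\rangle\ge0\qquad(v\in K).$$
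Taking $v=0$ shows that $\bar v\notin S$, so $\|\bar v\|<1$. We may therefore take $v=\bar v+\eta v'$ with $v'\in\Lambda$ and $\eta>0$ small. This gives $\langle v',\Phi(\bar v)\rangle\ge0$.

The point $x=a+tu(\bar v)$ lies in $\operatorname{ri}C$, because $a\in\overline C$, $a+u(\bar v)\in\operatorname{ri}C$ and $0<t<1$. Finally, choose $R>0$ with $D\subseteq B_n(0,R)$, and set $t=r/R$ and $\kappa=\delta/(2R)$. □

We can now state the main theorem.

**Theorem 3.4.** *Let $C\subseteq\mathbb R^n$ be convex, let $a\in\overline C$, and let $f:\mathbb R^n\to\mathbb R^m$ be continuous with an approximate Jacobian $\partial f(a)$ at $a$. Assume that*

i) *condition (A) or condition (B) holds at $a$;*

ii) *every matrix in $\overline{\operatorname{co}}\,\partial f(a)\cup\operatorname{co}[(\partial f(a))_\infty\setminus\{0\}]$ is surjective on $C$ at $a$.*

*Then there is $\kappa>0$ such that*
$$B_m(f(a),\kappa r)\subseteq f(C\cap B_n(a,r))\quad\text{for all small }r>0.$$
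*In particular, $f(a)\in\operatorname{int}f(C)$.*

*Proof.* Apply Lemma 3.3 with $\Lambda=\mathbb R^m$. □

**Example 3.5.** Let $f(x_1,x_2)=(x_1+x_2^2x_1^{1/3},\,x_2)$, $a=0$ and $C=\mathbb R^2$. For every $v$, the pair $(e_2,v)$ and one of the pairs $(\pm e_1,v)$ are lower pairs. Thus Theorem 3.4 applies with $\partial f(0)=\{I\}$.

The map is not Lipschitz near $0$, and no approximate Jacobian map of $f$ satisfies the hypotheses of [11]. Indeed, by (2.2) and (2.3), upper semicontinuity would make every element of $P(0)$ a lower pair. By Lemma 2.1(b), the open set $P(0)$ would contain a pair $(u,e_2)$, hence also a pair $(u,v)$ with $u_1v_1<0$. Such a pair violates (3.1) at the points $(0,x_2)$ with $x_2\ne0$.

The next two examples show the limits of hypothesis i). In both, $m\ge2$ and $\chi\ge0$ is a smooth function on $\mathbb R$, supported in $[-1,1]$, with $\chi(0)=1$. They use the familiar device of a perturbation concentrated along a parabola.

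**Example 3.6.** Put $\psi(x_1,x_2)=|x_2|\,\chi(x_1/x_2^2-2)$ for $x_2\ne0$, and $\psi(x_1,0)=0$. This function vanishes unless $x_2^2<x_1<3x_2^2$. It is continuous, and smooth away from the origin. On each line through the origin it vanishes near the origin, so its Gâteaux derivative there is zero. The partial derivative $\partial\psi/\partial x_2$ is bounded.

Define $F:\mathbb R^m\times\mathbb R\to\mathbb R^m$ by
$$F(x,z)=\big(x_1-2x_2^2,\ \ x_2+(1+e^z)\psi(x_1,x_2),\ \ x_3,\dots,x_m\big).$$
Then $F$ is continuous and everywhere Gâteaux differentiable. All its partial derivatives except $\partial F_2/\partial x_1$ are locally bounded.

The derivative of $F$ is surjective at every point. Where $\psi=0$, the derivative of $\psi$ vanishes, so the derivative of $F$ in $x$ is triangular with unit diagonal. Where $\psi>0$, the columns belonging to $x_1,z,x_3,\dots,x_m$ are independent.

However, $F_1=0$ implies $\psi=|x_2|$, and hence $F_2\ge0$. Therefore $F(0)=0\notin\operatorname{int}F(\mathbb R^{m+1})$.

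**Example 3.7.** Fix $\epsilon>0$, a unit vector $e\in\mathbb R^{m-1}$ and a number $k\ge2^{5/2}\|\chi'\|_\infty/\epsilon$. For $z\in\mathbb R^{m-1}$ and $(x',s)\in\mathbb R^{m-1}\times\mathbb R$, define
$$G(z)=\Big(\frac{kz}{\sqrt{1+\|z\|^2}},\ -\chi(\|z\|^2)\Big),\qquad f(x',s)=(x'-2s^2e,\ s)+s\,G\Big(\frac{x'}{s^2}-2e\Big),$$
where the last term is omitted for $s\le0$. The map $f$ is continuous. Each directional derivative at $0$ exists and equals $u+u_m(b,0)$ for some $b$, depending on $u$, with $\|b\|\le k$. So the invertible maps $u\mapsto u+u_m(b,0)$, $\|b\|\le k$, form a compact convex approximate Jacobian at $0$. Hypothesis ii) holds with $C=\mathbb R^m$.

Since $\|G'(z)\|=O(1/\|z\|)$ at infinity, $\partial f/\partial s$ is bounded near $0$ for $s\ne0$. Hence $(e_m,v)$ is a lower pair for every $v$. If $v=(v',v_m)$ satisfies $\|v'\|\ge\epsilon|v_m|$, then for $\|z\|\le1$,
$$\langle v,G'(z)v'\rangle\ge2^{-3/2}k\|v'\|^2-2\|\chi'\|_\infty|v_m|\,\|v'\|\ge0.$$
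For $\|z\|>1$ the term involving $\chi$ vanishes and the expression is again nonnegative. Thus $((v',0),v)$ is a lower pair. It follows that the closure of every $V(\xi)$ contains $\{v:\|v'\|\ge\epsilon|v_m|\}$.

For $s>0$, the first $m-1$ components of $f$ vanish only when $x'=2s^2e$, and then $f_m=0$. For $s\le0$ we have $f_m\le0$. Hence $f(0)\notin\operatorname{int}f(\mathbb R^m)$. So density in (A) cannot be replaced by density outside a narrow double cone, and the continuity of $f'(a;\cdot)$ cannot be dropped from (B).

The following corollary is stated in the terms of [11]. It removes semicontinuity by taking the recession cone over a neighborhood.

**Corollary 3.8.** *Let $C$ be convex, let $a\in\overline C$, and let $\partial f$ be an approximate Jacobian map of the continuous map $f$ satisfying ii). Suppose that, for some neighborhood $U$ of $a$, every matrix in $\operatorname{co}[(\partial f(U))_\infty\setminus\{0\}]$ has rank $m$. Then the conclusion of Theorem 3.4 holds. The rank assumption is satisfied whenever $\partial f$ is upper semicontinuous at $a$.*

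*Proof.* Let $\mathcal R$ be the compact set of matrices of norm one in $(\partial f(U))_\infty$. If $\mathcal R$ is empty, then $\partial f(U)$ is bounded and every pair is a lower pair.

Otherwise fix $v\ne0$. The compact convex set $\{N^Tv:N\in\operatorname{co}\mathcal R\}$ does not contain $0$. Hence the vectors $u$ with $\langle v,Nu\rangle>0$ for all $N\in\mathcal R$ form a nonempty open set. Each of them gives a lower pair $(u,v)$. Indeed, if $\langle v,M_ku\rangle\to-\infty$ with $M_k\in\partial f(U)$, then a cluster point $N\in\mathcal R$ of $M_k/\|M_k\|$ would satisfy $\langle v,Nu\rangle\le0$. A nonempty open set lies in no hyperplane, so $V(\xi)=\mathbb R^m$ for all $\xi\ne0$, and (A) holds.

If $\partial f$ is upper semicontinuous at $a$, then for small $U$ the set $\partial f(U)$ lies within distance one of $\partial f(a)$. The two sets have the same recession cone, so the rank assumption follows from ii). □

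For Gâteaux derivatives the criterion is exact.

**Corollary 3.9.** *Let $n\ge m\ge2$ and $\mathcal S\subseteq\mathbb R^n\times\mathbb R^m$. The following are equivalent.*

(a) *No matrix $N$ of rank one satisfies $\langle v,Nu\rangle=0$ for all $(u,v)\in\mathcal S$.*

(b) *We have $f(a)\in\operatorname{int}f(C)$ whenever $C$ is convex, $a\in\overline C$, $f$ is continuous, all elements of $\mathcal S$ are lower pairs of $f$ at $a$, and $f$ has a Gâteaux derivative at $a$ that is surjective on $C$ at $a$.*

*Proof.* Assume (a), and let $f$ be as in (b). If some $V(\xi)$ were orthogonal to a vector $b\ne0$, then $N=b\xi^T$ would contradict (a). Thus (B) holds and Theorem 3.4 applies.

Suppose that (a) fails for $N=b\xi^T$. Choose a surjective $m\times n$ matrix $A$ with first row $\xi^T$, and an invertible $m\times m$ matrix $B$ with second column $b$. With $F$ from Example 3.6, let $f(x)=BF(Ax,0)$. Near $0$, the Gâteaux derivative of $f$ is a scalar multiple of $N$ plus a uniformly bounded matrix. By (2.2), every element of $\mathcal S$ is a lower pair at $0$. The derivative $BA$ at $0$ is surjective, but $f(0)\notin\operatorname{int}f(\mathbb R^n)$. □

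Condition (a) says that the first-order operator $f\mapsto(\partial_u\langle v,f\rangle)_{(u,v)\in\mathcal S}$ is elliptic. It holds, for instance, for any family that bounds each partial derivative $\partial f_i/\partial x_j$ on one side, where the side may depend on $i$ and $j$.

## 4. Interior Mapping Theorems & Pointwise Surjectivity

We now discard all bounds and assume surjectivity at each point near $a$. The main task is to show that a level set is small. We do so by making rays from two of its points meet. This idea is reminiscent of Bagemihl's ambiguous point theorem [1] and of the cone arguments in [17].

**Lemma 4.1.** *Let $H$ be a linear subspace of $\mathbb R^n$, and let $f$ be constant on a set $Z\subseteq H$. Suppose that at each $x\in Z$ there is an approximate Jacobian for which every matrix in $J(x)$ is injective on $H$. Then $Z$ is at most countable.*

*Proof.* We may assume $H\ne\{0\}$. Fix a countable base of open sets of $H$.

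Let $x\in Z$, and let $\tau\in H$ be a unit vector. By Lemma 2.1(a), the compact convex set $Q(x)\tau$ does not contain $0$. So there are $v\in\mathbb Q^m$ and an open ball $W$ of $H$, centered at $\tau$, with $W\times\{v\}\subseteq P(x)$. By (2.3) and the symmetry of $P(x)$, Lemma 2.2 applies on $W$ to
$$g_t(u)=\min\{\langle v,D_tf(x,u)\rangle,\ \langle-v,D_tf(x,-u)\rangle\}.$$
Let $G$ be the resulting set. Both $G$ and $2\tau-G$ are dense and open in $W$, so $2\tau$ is a sum of two points of $G$. Hence there are basic open sets $W_1,W_2$ and an integer $k$ such that $2\tau\in W_1+W_2$ and
$$\langle v,f(x-tu)\rangle<\langle v,f(x)\rangle<\langle v,f(x+tu)\rangle\qquad(u\in W_1\cup W_2,\ 0<t\le1/k).\tag{4.1}$$

As $\tau$ varies, the open sets $\frac12(W_1+W_2)$ cover the unit sphere of $H$. Choose a finite subcover. Label $x$ by the corresponding finite list of triples $(v,W_1,W_2)$ and by the largest of the integers $k$. There are only countably many possible labels.

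Suppose that distinct points $x,x'\in Z$ have the same label and $\|x'-x\|\le2/k$. Write $x'-x=2t\tau$ with $\|\tau\|=1$ and $0<t\le1/k$. For some triple in the list, $2\tau=u_1+u_2$ with $u_i\in W_i$. Put $p=x+tu_1=x'-tu_2$. Applying (4.1) at $x$ and at $x'$ gives
$$\langle v,f(x)\rangle<\langle v,f(p)\rangle<\langle v,f(x')\rangle,$$
which contradicts $f(x)=f(x')$. Points with a given label are thus more than $2/k$ apart, so there are at most countably many of them. □

The next lemma takes the place of a chain rule.

**Lemma 4.2.** *If $(u,\,y-f(x))\in P(x)$, then $\|f(x+tu)-y\|<\|f(x)-y\|$ for all small $t>0$.*

*Proof.* Put $v=y-f(x)$ and $\Delta=f(x+tu)-f(x)$. Choose $\eta>0$ with $(u,v\pm\eta e_i)\in P(x)$ for $i=1,\dots,m$. By (2.3), for small $t$,
$$\langle v,\Delta\rangle>\eta\max_i|\Delta_i|\ge\eta\|\Delta\|/\sqrt m .$$
Since $\Delta\to0$, we obtain $\|\Delta-v\|^2-\|v\|^2=\|\Delta\|^2-2\langle v,\Delta\rangle<0$ for small $t$. □

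**Theorem 4.3.** *Let $C\subseteq\mathbb R^n$ be a closed convex polyhedron of dimension $d\ge m$, possibly unbounded, and let $a\in C$. The following are equivalent.*

(a) *Either $m=1$, or $d=m$, or $d=m+1$ and $a\notin\operatorname{ri}C$.*

(b) *Whenever a continuous map $f:\mathbb R^n\to\mathbb R^m$ has an approximate Jacobian map such that, for all $x\in C$ near $a$, every matrix in $J(x)$ is surjective on $C$ at $a$, we have*
$$f(a)\in\operatorname{int}f(C\cap B_n(a,r))\quad\text{for all }r>0.$$

*When (a) fails, there is an everywhere Gâteaux differentiable counterexample to (b) with $f(a)\notin\operatorname{int}f(\mathbb R^n)$.*

*Proof.* We may take $a=0$. Near $0$ the set $C$ coincides with the polyhedral cone $T$ that it generates. Let $X$ be the span of $T$. A matrix $M$ is surjective on $C$ at $0$ exactly when $M(T)=\mathbb R^m$.

*(a) implies (b).* If $m=1$, Lemma 2.1(b) with $v=\pm1$ and (2.3) give points of $C\cap B_n(0,r)$ where $f>f(0)$ and where $f<f(0)$. The intermediate value theorem finishes this case. Assume now that $m\ge2$.

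If $d=m$, any $M\in J(0)$ is bijective on $X$, so $T=X$. In this case put $\Sigma=T$. If $d=m+1$, then $T\ne X$, and we let $\Sigma$ be the relative boundary of $T$.

In both cases $\Sigma$ is a closed cone covered by finitely many $m$-dimensional subspaces $H$, namely $X$ itself or the spans of the facets of $T$. Every matrix $M$ with $M(T)=\mathbb R^m$ is injective on each $H$. For a facet, note that $T\subseteq H+\mathbb R_+e$ for some $e$. If $M$ were not injective on $H$, then $M(H)$ would lie in a hyperplane and $M(T)$ in a half-space. By Lemma 4.1, the set $\{x\in\Sigma:f(x)=f(0)\}$ is therefore at most countable near $0$.

Next we show that for $x\in\Sigma$ near $0$ and $v\ne0$ there is $u$ such that
$$(u,v)\in P(x)\quad\text{and}\quad x+tu\in\Sigma\ \text{ for small }t\ge0.\tag{4.2}$$
For $d=m$ this is Lemma 2.1(b). For $d=m+1$, let $T_x$ be the tangent cone of $T$ at $x$. Then $T\subseteq T_x\ne X$, and $T$ coincides with $x+T_x$ near $x$. Lemma 2.1(b) gives $u_1,u_2\in\operatorname{ri}T$ with $(u_1,v)$ and $(u_2,-v)$ in $P(x)$. Hence $(u,v)\in P(x)$ for all $u\in[u_1,-u_2]$. Both $u_1$ and $u_2$ are interior to $T_x$ relative to $X$. Since $T_x\ne X$, it follows that $-u_2\notin T_x$. So the segment contains a relative boundary point $u$ of $T_x$, and this $u$ satisfies (4.2).

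By countability, there are arbitrarily small $r>0$ for which
$$2\rho:=\min\{\|f(x)-f(0)\|:x\in\Sigma,\ \|x\|=r\}>0.$$
Fix such an $r$, so small that $\Sigma\cap B_n(0,r)\subseteq C$ and (4.2) is available on this set. Given $y$ with $\|y-f(0)\|<\rho$, let $x$ minimize $\|f(\cdot)-y\|$ on $\Sigma\cap B_n(0,r)$. Comparison with the origin shows that $\|x\|<r$. If $f(x)\ne y$, then (4.2) with $v=y-f(x)$ and Lemma 4.2 contradict minimality. Thus $f(x)=y$, which proves (b).

*(b) implies (a).* If (a) fails, then $m\ge2$, and either $d\ge m+2$, or $d=m+1$ and $T=X$. There is a linear map $A:\mathbb R^n\to\mathbb R^{m+1}$ with $A(T)=\mathbb R^{m+1}$. When $T=X$, any map taking $X$ onto $\mathbb R^{m+1}$ will do. When $d\ge m+2$, choose such a map that also annihilates a point of $\operatorname{ri}T$.

Let $f=F\circ A$, with $F$ from Example 3.6. At every point, the Gâteaux derivative of $f$ maps $T$ onto $\mathbb R^m$. Nevertheless $f(0)\notin\operatorname{int}f(\mathbb R^n)$. □

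Unlike Theorem 3.4, this theorem asserts no linear rate. Its unconstrained square case reads as follows.

**Corollary 4.4.** *Let $f:\mathbb R^m\to\mathbb R^m$ be continuous, with an approximate Jacobian map such that every matrix in every $J(x)$ is invertible. Then $f$ is open and its level sets are at most countable. This applies, in particular, when $f$ is continuous and has an invertible Gâteaux derivative at every point.*

*Proof.* Apply Theorem 4.3 and Lemma 4.1 with $C=H=\mathbb R^m$. □

## 5. A Lagrange Multiplier Rule

Let $C\subseteq\mathbb R^n$ be convex, and consider the problem
$$\text{(P)}\qquad\min f_0(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le p),\quad h_j(x)=0\ \ (1\le j\le q),\quad x\in C.$$
Write $f=(f_0,g,h)$. For $C=\mathbb R^n$, the next theorem has the conclusion of [11, Theorem 5.1], with (A) or (B) assumed in place of upper semicontinuity.

**Theorem 5.1.** *Let $a$ be a local solution of (P). Suppose that $f$ is continuous and satisfies (A) or (B) at $a$, and let $\partial f(a)$ be any approximate Jacobian at $a$. Then there are $M\in J(a)$ and a nonzero $\lambda=(\alpha,\beta,\gamma)\in\mathbb R_+\times\mathbb R_+^p\times\mathbb R^q$, with $\beta_ig_i(a)=0$ for all $i$, such that*
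$$\langle\lambda,M(x-a)\rangle\ge0\quad\text{for all }x\in C.$$

*Proof.* Let $\Gamma$ be the closed convex cone of all $\lambda$ satisfying the sign and complementarity conditions. If the conclusion fails, Lemma 3.3 applies with $\Lambda=-\Gamma$. For small $r>0$ and $y=f(a)-\kappa r(1,0,0)$, it gives $x\in C\cap B_n(a,r)$ with $\langle\lambda,f(x)-y\rangle\le0$ for all $\lambda\in\Gamma$.

Thus $f_0(x)\le f_0(a)-\kappa r$, $h(x)=0$, and $g_i(x)\le0$ for every active constraint. For small $r$ the inactive constraints hold by continuity. This contradicts the local optimality of $a$. □

The assumption that (A) or (B) holds cannot simply be omitted. In Example 3.6 with $m=2$, the origin minimizes $F_2(x,0)$ subject to $F_1(x,0)=0$, although the two Gâteaux gradients there are independent. General background on multiplier rules and on the convex analysis used above can be found in [2].
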